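\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{deff}{Definition}
\def\A{{\bf A}}
\def\N{{\cal N}}
\def\Prob{\mathrm{Prob}}
\def\eps{\varepsilon}
\def\f{{\sf f}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{Critical Exponents for the Nonlinear Stability of a Large Complex System at May's Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng, Shcherbina and Tirozzi showed that May's random linear system is weakly stable even at its critical point. We determine how far this extends when each equation receives a nonlinear term $g(x_i)$ with a small Lipschitz constant. The coordinates start from a common value $\eps>0$, and the dimension tends to infinity before the time does. For a model family with $g(y)\sim cy^p$ as $y\downarrow0$, $c>0$, and i.i.d.\ interactions, weak stability for small $\eps$ holds exactly when $p>5$ for odd $g$ and $p>4$ for even $g$. For symmetric interactions the exponents are $7/3$ and $5/3$. At and below these exponents the limiting variance is unbounded for every $\eps>0$. For odd $g$ which is convex on the positive half-line we obtain a necessary and sufficient integral test.
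\end{abstract}

\section{Introduction}

Let $n$ units with random interactions and a local nonlinearity evolve according to
\begin{equation}\label{dyn}
x_i'=-\kappa x_i+\sum_{j=1}^nA_{ij}x_j+g(x_i),\qquad x_i(0)=\eps>0,
\end{equation}
where $g(0)=g'(0)=0$ and the matrix $\A$ has entries
\begin{equation}\label{A}
A_{ij}=n^{-1/2}W_{ij}.
\end{equation}
The $W_{ij}$ are centered with unit variance, and $W_{ij},W_{ji}$ have correlation $\rho\in[0,1]$. Independent entries give $\rho=0$, and symmetric matrices give $\rho=1$. Our question is {\it how flat $g$ must be at the origin for the stability criterion of the linear system to remain true} as $n\to\infty$.

For $g=0$ and independent entries, May \cite{May} located the threshold of stability at $\kappa=1$. Feng, Shcherbina and Tirozzi \cite{FST} studied the normalized counting function
\begin{equation}\label{N}
\N_n(\lambda,t)=n^{-1}\sharp\{i:x_i(t)\le\lambda\}
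\end{equation}
for $\rho=0$ and $\rho=1$, and proved that it has a normal limit (see \cite{GH} for earlier limit theorems of this kind). They called the system weakly stable when the variance of the limit stays bounded in time. This allowed them to settle the case which May's criterion leaves open: the critical point itself is weakly stable. They also suggested that their results extend locally to nonlinear dynamics. For general $\rho$ the critical point is $\kappa_c=1+\rho$, and the coordinates there decay like $t^{-\gamma}$, where
\begin{equation}\label{gamma}
\gamma=1/4\quad(0\le\rho<1),\qquad\gamma=3/4\quad(\rho=1).
\end{equation}
These rates were predicted by Chalker and Mehlig \cite{MC} and proved for large classes of matrices by Erd\H os, Kr\"uger and Renfrew \cite{EKR1,EKR2}.

For nonlinear systems the limit $n\to\infty$ is described by dynamical mean field theory \cite{SCS}. It has been justified on bounded time intervals for many models; see \cite{BG,DLZ,CCM} and the recent survey \cite{T}. Another approach counts the equilibria of Gaussian vector fields on the two sides of the threshold \cite{FK,BFI}. These results do not decide whether a small solution stays small at $\kappa=\kappa_c$, and we know of no earlier result that does so for (\ref{dyn}).

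Theorem \ref{thm:1} below shows that $\N_n$ has a nonrandom limit. Denote its variance by $\sigma(t)$. The local form of the definition in \cite{FST} is as follows.

\begin{deff}
The system (\ref{dyn}) is weakly stable if $\sup_t\sigma(t)<\infty$ for all sufficiently small $\eps>0$. It is unstable if $\sup_t\sigma(t)=\infty$ for every $\eps>0$.
\end{deff}

Throughout we assume $|g'|\le1/4$. For $\kappa>\kappa_c$ the system is then weakly stable (Remark \ref{rem:off}). At $\kappa=\kappa_c$ there are two critical exponents, $p_c$ for the odd part of $g$ and $q_c$ for its even part:
\begin{equation}\label{table}
\begin{array}{c|cc}
 &p_c&q_c\\ \hline
0\le\rho<1&5&4\\
\rho=1&7/3&5/3
\end{array}
\end{equation}
If both parts vanish at the origin to higher order than this, with the derivative bounds of Theorem \ref{thm:2}, the normal law of \cite{FST} remains accurate for small $\eps$, uniformly in time. Theorem \ref{thm:3} gives unstable examples at each of the four exponents, so none of them can be lowered. In particular, with symmetric interactions every smooth $g$ in our class is harmless. With independent interactions an analytic $g$ that vanishes to fifth order can make the variance grow exponentially, however small $\eps$ is.

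The exponents have a simple heuristic meaning. An odd term of order $p$ shifts $\kappa$ by about $t^{-\gamma(p-1)}$. An even term of order $q$ creates a source of size $t^{-\gamma q}$ and, at second order, a shift of size $t^{-2\gamma(q-1)}$. Asking that these be integrable gives
\[
p_c=1+1/\gamma,\qquad q_c=\max\{1/\gamma,\ 1+1/(2\gamma)\}.
\]
This is analogous to Fujita's exponent for the semilinear heat equation \cite{F}, and our integral test is analogous to the one in \cite{KST}.

In the proofs we realize the limit as a differential equation in $L^2$ of a Gaussian space, where $\A$ acts as a shift plus a multiple of its adjoint. For symmetric matrices this is essentially the tree space of Jones and Pesenti \cite{JP}. The passage to the limit uses known tools: tree expansions as in \cite{BLM} and Bolthausen's conditioning \cite{B}. The new work is the analysis for large times. Stability rests on an estimate of how deep into the Gaussian space the solution reaches at time $t$. Instability rests on a lower bound for the response function and an upper bound for the density of the limit.

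\section{Results}

We assume that the pairs $(W_{ij},W_{ji})$, $i<j$, are i.i.d., that the $W_{ii}$ are i.i.d.\ and independent of these pairs, and that the laws do not depend on $n$. All entries are real and centered and have finite moments of every order, and
\begin{equation}\label{cond}
E\{W_{ij}^2\}=1,\qquad E\{W_{ij}W_{ji}\}=\rho\in[0,1]\qquad(i\ne j).
\end{equation}
After a rescaling of time, this includes both ensembles of \cite{FST}. The nonlinearity satisfies
\begin{equation}\label{G}
g\in C^1(\mathbb R),\qquad g(0)=g'(0)=0,\qquad|g'|\le1/4.
\end{equation}
These assumptions are in force in all statements. We write $g_o$ and $g_e$ for the odd and even parts of $g$.

\begin{theorem}\label{thm:1}
For every $\kappa$, $\eps$ and $t\ge0$, the distribution $\N_n(\cdot,t)$ converges in probability, weakly and with its first two moments, to a nonrandom distribution $\N(\cdot,t)$. The limit depends on the law of $\A$ only through $\rho$.
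\end{theorem}

This theorem is of a familiar type. We prove it because we need a particular representation of the limit. For $g=0$, $\eps=1$ and $\kappa=1+\rho$ the limit is normal, and we denote its mean and variance by $a(t)$ and $\sigma_0(t)$. For example, when $\rho=0$,
\[
a(t)=e^{-t},\qquad\sigma_0(t)=e^{-2t}\sum_{m\ge1}\frac{t^{2m}}{m!\,m!},
\]
as in \cite{FST}. Let ${\cal W}_2$ be the quadratic Wasserstein distance.

\begin{theorem}\label{thm:2}
Let $\kappa=1+\rho$. Suppose that $\omega(y)=\max_{|z|\le y}|g_o'(z)|$ satisfies
\begin{equation}\label{dini}
\int_0^1\omega(y)\,y^{-p_c}\,dy<\infty,
\end{equation}
and that $g_e\in C^2(0,1]$, with $|g_e''(y)|\le Cy^{q-2}$ on $(0,1]$ for some $q>q_c$. Then there are $\eps_0,c,C>0$ such that for $0<\eps\le\eps_0$ and all $t\ge0$
\begin{equation}\label{W2}
{\cal W}_2\Big(\N(\cdot,t),\ \mathrm{Normal}\big(\eps a(t),\eps^2\sigma_0(t)\big)\Big)\le C\eps^{3/2}(1+t)^{-\gamma}.
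\end{equation}
Moreover, $c\eps^2t^{-2\gamma}\le\sigma(t)\le C\eps^2t^{-2\gamma}$ for $t\ge1$, and $\N(\lambda\sqrt{\sigma(t)},t)$ tends to the standard normal distribution function as $t\to\infty$. In particular, the system is weakly stable.
\end{theorem}

Our main result shows that the exponents in Theorem \ref{thm:2} are optimal.

\begin{theorem}\label{thm:3}
Let $\kappa=1+\rho$, let $g_o$ and $g_e$ be convex on $[0,\infty)$, and let $\eps>0$ be arbitrary. For $t\ge1$ the distribution $\N(\cdot,t)$ has a density bounded by $C\sigma(t)^{-1/2}$, with an absolute constant $C$. In addition, with positive constants $c$ that may depend on $g$, $\rho$ and $\eps$:
\begin{itemize}
\item[(i)] If $\int_0^1g_o'(y)y^{-p_c}dy=\infty$, then $\sigma(t)\ge ce^{ct}$ for $t\ge1$.
\item[(ii)] If $\rho<1$ and $g_e(y)\ge cy^4$ on $[0,1]$, then $\sigma(t)\ge c\sqrt t$ for $t\ge1$.
\item[(iii)] If $\rho=1$, $g_e\in C^2(0,\infty)$, $g_e''>0$ there, and $g_e''(y)\ge cy^{-1/3}$ on $(0,1]$, then $\sup_t\sigma(t)=\infty$.
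\end{itemize}
\end{theorem}

The next statement follows directly from Theorems \ref{thm:2} and \ref{thm:3}.

\begin{corollary}
Let $\kappa=1+\rho$.
\begin{itemize}
\item[(a)] If $g$ is odd and convex on $[0,\infty)$, the system is weakly stable when $\int_0^1g'(y)y^{-p_c}dy<\infty$ and unstable otherwise.
\item[(b)] Let $p>1$, $0<\delta\le1/4$ and
\[
g(y)=\delta\int_0^y\frac{z^{p-1}}{1+z^{p-1}}\,dz\qquad(y\ge0).
\]
The odd extension of $g$ gives a weakly stable system for $p>p_c$ and an unstable one for $p\le p_c$. The same holds for the even extension, with $q_c$ in place of $p_c$.
\item[(c)] If $\rho=1$, the system is weakly stable for every $g\in C^3(\mathbb R)$ satisfying (\ref{G}).
\end{itemize}
\end{corollary}

\begin{remark}
The instability affects almost all units. By the density bound, in cases (i)--(iii) and for any $\eps,K,\delta>0$ there is a time $t$, independent of $n$, at which with probability tending to one fewer than $\delta n$ coordinates lie in $[-K,K]$. On the other hand, an isolated unit $y'=-\kappa y+g(y)$ is globally exponentially stable.
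\end{remark}

\section{Proofs}

We write $\br t=1+t$. The letters $c,C$ denote positive constants that do not depend on time and may change from line to line.

We first construct the limit. Take a probability space generated by independent standard normal variables $Z_{1,1}$ and $Z_{m,j}$, $m\ge2$, $j\ge1$. Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the scalar product and norm of its $L^2$ space. Let ${\cal F}_m$ be generated by the $Z_{l,j}$ with $l\le m$, so that ${\cal F}_0$ is trivial. Put $\Pi_m=E\{\,\cdot\,|{\cal F}_m\}$ and $\Pi_{-1}=0$.

The range of $\Pi_m-\Pi_{m-1}$ has dimension one for $m=0$ and is infinite-dimensional for $m\ge1$. Define an isometry $S$ of $L^2$ by mapping an orthonormal basis of this range bijectively onto $\{Z_{m+1,j}\}_j$, for each $m\ge0$. The range of $S$ is the closed linear span of the $Z_{m,j}$, so its elements are centered and jointly normal. Put
\[
P=SS^*,\qquad Q=1-P,\qquad J=S+\rho S^*.
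\]
We have $S\Pi_{m-1}=\Pi_mS$, and hence $P$ commutes with $\Pi_m$. For $f\in C^1$ with polynomially bounded gradient, Gaussian integration by parts gives
\begin{equation}\label{stein}
S^*f(SU_1,\dots,SU_k)=\sum_{j=1}^kE\{\partial_jf(SU_1,\dots,SU_k)\}\,U_j .
\end{equation}
Since $g$ is Lipschitz, the equation
\begin{equation}\label{lim}
X'=-\kappa X+JX+g(X),\qquad X(0)=\eps,
\end{equation}
has a unique solution $X\in C^1([0,\infty);L^2)$. We show that $\N(\cdot,t)$ is the distribution of $X(t)$.

\medskip
\noindent{\it Proof of Theorem \ref{thm:1}}

On $\mathbb R^n$ we use $(u,v)_n=n^{-1}\sum u_iv_i$ and the corresponding norm $\|\cdot\|_n$. Functions and products act coordinatewise. By the Bai--Yin theorem \cite[Chapter 5]{BS}, the norm of a normalized Hermitian Wigner matrix with centered entries, off-diagonal variance $w^2$ and finite fourth moments tends to $2w$. Applying this to $(\A+\A^T)/2$ and $(\A-\A^T)/2i$ gives $\Prob\{\|\A\|\le5\}\to1$.

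An {\it expression} $\f$ is built from the symbol $1$ by finitely many linear combinations, products and applications of the symbol $\A$. It has a value $\f_n\in\mathbb R^n$, where $1$ stands for $(1,\dots,1)$. It also has a value $\f_\infty\in L^2$, where $\A$ is replaced by $J$.

To describe these values, let ${\cal P}_0$ be the constants and let ${\cal P}_{m+1}$ be the polynomials in elements of $S{\cal P}_m$. By induction, the spaces ${\cal P}_m$ increase, ${\cal P}_m$ is dense in $L^2({\cal F}_m)$, and $S^*{\cal P}_m\subset{\cal P}_m$ by (\ref{stein}). Since $S=J-\rho S^*$, the values $\f_\infty$ form exactly the dense set $\bigcup_m{\cal P}_m$. We claim that
\begin{equation}\label{mom}
(\f_n,1)_n\to E\{\f_\infty\}\quad\hbox{in probability, for every expression }\f.
\end{equation}

The first step is to show that the left side has a nonrandom limit depending only on $\rho$. It is a linear combination of sums
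\[
n^{-1-k/2}\sum_{\phi}\ \prod_{(u,v)}W_{\phi(u)\phi(v)},
\]
where $(u,v)$ runs over the $k$ oriented edges of a tree and $\phi$ over all maps from its vertices to $\{1,\dots,n\}$. A term has mean zero unless each unoriented edge or loop of its image is covered at least twice. In that case the image has at most $k/2+1$ vertices. Equality requires the image to be a tree covered exactly twice, and then each edge contributes $1$ or $\rho$. Thus the mean converges to a limit depending only on $\rho$. Two terms are uncorrelated unless their images share an edge and each edge of the union is covered at least twice. Such a union has at most $k+1$ vertices, so the variance is $O(n^{-1})$.

It therefore suffices to prove (\ref{mom}) for the orthogonally invariant Gaussian ensemble with $E\{W_{ij}W_{kl}\}=\delta_{ik}\delta_{jl}+\rho\,\delta_{il}\delta_{jk}$. We build $\f$ one operation at a time and prove (\ref{mom}) for all polynomials in the expressions built so far. Only the passage from $u$ to $\A u$ needs an argument. Let $u^1,\dots,u^k$ be the expressions to which $\A$ has already been applied.

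If $u_\infty=\sum\alpha_ju^j_\infty$, then $\|u_n-\sum\alpha_ju_n^j\|_n\to0$, and we replace $\A u$ by $\sum\alpha_j\A u^j$. This changes no value in $L^2$. It changes the values in $\mathbb R^n$ by $o(1)$ in $\|\cdot\|_n$, because $\|\A\|$ and all empirical moments of expressions are bounded in probability. So we may assume that $u^1_\infty,\dots,u^k_\infty,u_\infty$ are linearly independent.

Apply the Gram--Schmidt procedure to this list in $\mathbb R^n$ and in $L^2$, obtaining orthonormal systems $v^1,\dots,v^k,y$ and $V^1,\dots,V^k,Y$. The coefficients converge by the induction hypothesis. Conditionally on the previous applications of $\A$, the vector $\A y$ is Gaussian with mean $\rho\sum_j(y,\A v^j)_nv^j$. Its covariance differs from the identity by a matrix of rank at most $k+1$ and norm at most one. Hence we can write
\[
\A y=\rho\sum_j(y,\A v^j)_nv^j+z+o(1),
\]
where $z$ is a standard normal vector independent of the past and the error is measured in $\|\cdot\|_n$.

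In $L^2$, all the previous values are polynomials in $SV^1,\dots,SV^k$. By (\ref{stein}), $S^*Y$ and the $S^*V^j$ lie in the span of $V^1,\dots,V^k$. Therefore
\[
JY=\rho\sum_j(Y,JV^j)V^j+SY,
\]
and $SY$ is standard normal and independent of the previous values. The induction hypothesis and the law of large numbers in $z$ complete the step. This proves (\ref{mom}).

Now write $y_n\sim Y$ if for each $\delta>0$ there is an expression $\f$ such that $\|Y-\f_\infty\|<\delta$ and $\Prob\{\|y_n-\f_n\|_n<\delta\}\to1$. This relation is preserved by linear combinations, and it implies $\A y_n\sim JY$.

It also implies $f(y_n)\sim f(Y)$ for Lipschitz $f$. It is enough to check this for $y_n=\f_n$ and $Y=\f_\infty$. Write $\f_\infty=F(z_\infty)$, where $F$ is a polynomial and $z$ is a finite list of expressions whose values in $L^2$ are independent standard normals. By (\ref{mom}), $\|\f_n-F(z_n)\|_n\to0$, and the empirical law of $z_n$ tends to the standard normal law with all moments. Approximating $f\circ F$ by a polynomial in $L^2$ of that law proves the assertion.

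It follows that the Euler approximations of (\ref{dyn}) and (\ref{lim}) with step $h$ are related by $\sim$. On a fixed time interval their errors are $O(h)$, uniformly in $n$ on the event $\|\A\|\le5$. Hence $x(t)\sim X(t)$ and $f(x(t))\sim f(X(t))$ for all Lipschitz $f$. Together with (\ref{mom}), this proves the theorem. $\qquad\square$

\begin{remark}\label{rem:off}
We have $(X,S^*X)=(PX,SX)\le\|X\|^2-\frac12\|QX\|^2$. With $b=g(X)/X$ (and $b=0$ where $X=0$), we also have $E\{Xg(X)\}\le\frac12\|QX\|^2+2E\{|b|(PX)^2\}$. Since $PX$ is normal,
\[
\tfrac12(\|X\|^2)'\le-(\kappa-1-\rho-4\|b\|)\,\|X\|^2 .
\]
Here $\|b\|\to0$ as $\|X\|\to0$. So for $\kappa>1+\rho$ small solutions decay exponentially, for any $g$ satisfying (\ref{G}). The first inequality also shows that $\|X\|$ is nonincreasing if $\kappa=1+\rho$ and $yg(y)\le0$. Thus Theorem \ref{thm:3} needs some condition on the sign of $g$.
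\end{remark}

From now on $\kappa=1+\rho$ and $L=J-\kappa$. Note that $\|e^{tL}\|\le1$. Since $(S^*)^{m+1}\Pi_m=0$, every $F\in L^2$ has the orthogonal expansion $F=\sum_{k\ge0}S^kF_k$ with $F_k=Q(S^*)^kF$, and
\begin{equation}\label{tail}
\sum_{k>m}\|F_k\|^2\le\|(1-\Pi_m)F\|^2 .
\end{equation}
In these coordinates $(LF)_j=F_{j-1}+\rho F_{j+1}-\kappa F_j$, with $F_{-1}=0$. Thus
\[
(e^{tL}F)_j=\sum_kK_t(j,k)F_k,
\]
where $K_t(j,k)$ is the transition probability from $k$ to $j$ of the walk that jumps by $+1$ at rate $1$, jumps by $-1$ at rate $\rho$, and is killed at $-1$. In particular, $a(t)=K_t(0,0)$ and $\sigma_0(t)=\sum_{j\ge1}K_t(j,0)^2$.

Let $\pi_t=(K_t(j,0))_{j\ge0}$, and let $|\cdot|_2$ be the norm of $\ell^2$. Put $\beta=0$ for $\rho<1$ and $\beta=1$ for $\rho=1$, and define
\[
[F]=\sum_k(k+1)^\beta\|F_k\|.
\]

\begin{lemma}\label{lem:lin}
We have $\int_0^\infty a=1$, $a(t)\le C\br t^{-3/2}$, and
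\[
\|e^{tL}F\|\le C\br t^{-\gamma}[F],\qquad|\pi_t|_2\ge c\br t^{-\gamma}.
\]
For $t\ge1$, $ct^{-2\gamma}\le\sigma_0(t)\le Ct^{-2\gamma}$. Further,
\[
\|Qe^{tL}F\|\le
\begin{cases}
Ce^{-ct}\|F\|,&\rho<1,\\
C\min\{\br t^{-3/2}[F],\ \br t^{-3/4}\|F\|\},&\rho=1.
\end{cases}
\]
If $\rho<1$, then $\pi_t$ gives mass at least $c$ to $\{j:|j-(1-\rho)t|\le C\br t^{1/2}\}$. Finally, with $*$ denoting convolution in time,
\begin{equation}\label{conv}
K_t(k,0)=a^{*(k+1)}(t),\qquad a'=-\kappa a+\rho\,a*a.
\end{equation}
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem:lin}}

The walk started at $0$ is eventually killed with probability $\rho$. Killing occurs at rate $\rho$ from the site $0$, so $\int a=1$ if $\rho>0$. For $\rho=0$ we have $a=e^{-t}$. Decomposing a path at its last jump from $k-1$ to $k$ gives the first identity in (\ref{conv}). The second is then the forward equation at $0$. For the estimates we use
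\[
\|e^{tL}F\|\le\sum_k|K_t(\cdot,k)|_2\|F_k\|,\qquad\|Qe^{tL}F\|\le\sum_kK_t(0,k)\|F_k\|.
\]

Let $\rho<1$, and let $w_t$ be the walk from $0$ without killing. Then
\[
K_t(j,k)\le\Prob\{w_t=j-k\}\le C\br t^{-1/2},
\]
so $|K_t(\cdot,k)|_2\le C\br t^{-1/4}$. For small $\theta>0$ we have $K_t(0,k)\le e^{-\theta k}E\{e^{-\theta w_t}\}\le e^{-\theta k-ct}$. The killed walk survives with probability $1-\rho$, so Chebyshev's inequality for $w_t$ gives the statement on the mass of $\pi_t$. The Schwarz inequality then gives the lower bound for $|\pi_t|_2$.

For $\rho=1$,
\[
K_t(j,k)=\frac2\pi\int_0^\pi e^{-2t(1-\cos\theta)}\sin((j+1)\theta)\sin((k+1)\theta)\,d\theta .
\]
Hence $K_t(j,k)\le C(j+1)(k+1)\br t^{-3/2}$ and $a(t)\ge c\br t^{-3/2}$. The required bounds follow from these, the symmetry of $K_t$, and $|K_t(\cdot,k)|_2^2=K_{2t}(k,k)$.

In both cases $\sigma_0=|\pi_t|_2^2-a^2$ is continuous and positive for $t>0$, which gives its two-sided bound. $\qquad\square$

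\medskip
\noindent{\it Proof of Theorem \ref{thm:2}}

Decreasing $q$, we may assume that $q<5$ if $\rho<1$ and $q<2$ if $\rho=1$. Then $1<q\gamma<3/2$. Since $\omega$ is nondecreasing and bounded, (\ref{dini}) implies $\omega(y)\le Cy^{p_c-1}$. Consequently
\begin{equation}\label{gb}
\omega(y)\le Cy,\qquad|g'(y)|+|g_e'(y)|\le C\min\{1,|y|^{q-1}\},\qquad|g(y)|\le C|y|^q .
\end{equation}
Put $D(t)=X(t)-\eps e^{tL}1$, and suppose that on some interval $[0,T]$
\begin{equation}\label{boot}
\|D(t)\|\le\eps^{5/4}\br t^{-\gamma},\qquad\|QD(t)\|\le\eps^{5/4}\br t^{-q\gamma}.
\end{equation}
We shall show that, for small $\eps$, the factor $\eps^{5/4}$ can be replaced by $C\eps^{3/2}$. All constants in this proof are independent of $T$ and $\eps$.

Write $X=G+V$, where $G=PX$ is centered normal and $V=QX$. By (\ref{boot}) and Lemma \ref{lem:lin},
\begin{equation}\label{size}
\|X\|\le C_0\eps\br t^{-\gamma},\qquad\|V\|\le C\eps\br t^{-q\gamma},\qquad\|G\|\ge c\eps\br t^{-\gamma},
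\end{equation}
the last for $t\ge1$. With $Z$ standard normal, define
\[
\mu(t)=E\{g'(G)\}=E\{g_o'(G)\},\qquad\zeta(t)=E\{(1+Z^2)\,\omega(2C_0\eps\br t^{-\gamma}|Z|)\}.
\]
For $v>0$,
\[
\int_0^\infty\omega(vs^{-\gamma})\,ds=\gamma^{-1}v^{1/\gamma}\int_0^\infty\omega(y)y^{-p_c}dy<\infty.
\]
Therefore
\begin{equation}\label{mu}
|\mu|\le\zeta\le C\eps,\qquad\int_0^\infty\zeta\,dt\le C\eps .
\end{equation}
By (\ref{stein}), $Pg(G)=\mu G$. Hence
\begin{equation}\label{dec}
g(X)=\mu X+B+H,\qquad B=Qg(X)-\mu V,\qquad H=P\big(g(X)-g(G)\big).
\end{equation}
Here $B=QB$, so $[B]=\|B\|$.

The norm of $H$ is the supremum of $E\{Z(g(X)-g(G))\}$ over standard normal $Z$ in the range of $P$. Since $q>5/3$, (\ref{gb}) gives
\[
|g(X)-g(G)|\le C|G|^{q-1}|V|+C|V|^{5/3}.
\]
By the H\"older inequality,
\begin{equation}\label{H}
\|H\|\le C\|G\|^{q-1}\|V\|+C\|V\|^{5/3}\le C\eps^{5/3}\br t^{-\alpha},
\end{equation}
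where $\alpha=\gamma\min\{2q-1,5q/3\}$. Note that $\alpha>5/3$ if $\rho<1$, and $\alpha>7/4$ if $\rho=1$. To use the decay of $e^{tL}$ we need a bound for $[H]$, which will come from the following lemma.

\begin{lemma}\label{lem:depth}
Let $\Lambda(t)=\br t$ if $\rho<1$ and $\Lambda(t)=\br t^{1/2}$ if $\rho=1$. Under (\ref{boot}), for $t\le T$ and $m\ge-1$,
\[
\|(1-\Pi_m)X(t)\|^2\le C\eps^2e^{-m/\Lambda(t)} .
\]
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem:depth}}

Put $Y_m=(1-\Pi_m)X$ and $u_m=\|Y_m\|^2$. Then $u_{m+1}\le u_m\le C\eps^2$, and $u_m(0)=0$ for $m\ge0$. Fix $m\ge0$ and write $Y=Y_m$. The identity $S\Pi_{m-1}=\Pi_mS$ gives
\begin{align*}
2(Y,SX)&=2(PY,SY_{m-1})\le u_m-\|QY\|^2+u_{m-1},\\
2(Y,S^*X)&=2(SY,Y_{m+1})\le u_m+u_{m+1}.
\end{align*}
Also $g(\Pi_mX)$ is orthogonal to $Y$, and $g(X)-g(\Pi_mX)=bY$, where
\[
b=\int_0^1g'(X^\theta)\,d\theta,\qquad X^\theta=\Pi_mX+\theta Y .
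\]
Thus
\begin{equation}\label{energy}
u_m'\le u_{m-1}+\rho u_{m+1}-\kappa u_m-\|QY\|^2+2E\{bY^2\}.
\end{equation}
Since $|b|\le1/4$, this implies $u_m'\le u_{m-1}$. Hence
\[
u_m\le C\eps^2\min\Big\{1,\frac{t^{m+1}}{(m+1)!}\Big\}\le C\eps^2\min\{1,e^{3t-m}\}\le C\eps^2e^{-m/\br t},
\]
which proves the lemma for $\rho<1$.

Let $\rho=1$. Write $PY=\|PY\|Z$ with $Z$ standard normal in the range of $P$. Expanding $Y=QY+PY$ and using $|b|\le1/4$, we get
\[
2E\{bY^2\}\le\|QY\|^2+\big(8E\{b^2Z^2\}+2E\{bZ^2\}\big)\|PY\|^2 .
\]
We claim that the expression in parentheses is at most
\[
\chi(t)=2\zeta(t)+C\br t^{-2\gamma(q-1)},
\]
uniformly in $m$. This is clear for $t\le1$, so let $t\ge1$. Put $G^\theta=PX^\theta$ and $V^\theta=QX^\theta$. As $P$ commutes with $\Pi_m$,
\[
\theta\|G\|\le\|G^\theta\|\le\|G\|,\qquad\|V^\theta\|\le\|V\|.
\]
Since $2q-2<2$, (\ref{gb}) and the H\"older inequality give
\[
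E\{g'(X^\theta)^2Z^2\}\le C\|X\|^{2q-2}.
\]
Next, $|g_o'(X^\theta)|\le\omega(2|G^\theta|)+C|V^\theta|$. For jointly normal standard $Z,Z'$ we have $E\{Z^2|Z'\}\le1+Z'^2$. So
\[
E\{|g_o'(X^\theta)|Z^2\}\le\zeta(t)+C\|V\|.
\]
For the even part we use that $E\{g_e'(G^\theta)Z^2\}=0$ by symmetry, and that
\[
|g_e'(y+z)-g_e'(y)|\le C|y|^{q-2}|z|+Cy^2\qquad(y\ne0).
\]
This inequality is trivial for $|y|>1/2$. For $|y|\le1/2$ it follows from the bound on $g_e''$ when $|z|\le|y|/2$, and from (\ref{gb}) when $|z|>|y|/2$. Since $2q-4>-1$, the moment $E\{|Z'|^{2q-4}Z^4\}$ is bounded, and we obtain
\[
|E\{g_e'(X^\theta)Z^2\}|\le C\theta^{q-2}\|G\|^{q-2}\|V\|+C\|G\|^2 .
\]
Integrating the three estimates over $\theta$ and using (\ref{size}) proves the claim.

Since $2\gamma(q-1)>1$, we have $\int_0^\infty\chi\le C$. Inequality (\ref{energy}) has become
\[
u_m'\le u_{m-1}+u_{m+1}-2u_m+\chi u_m\qquad(m\ge0).
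\]
For $0<\vartheta\le1$ the functions
\[
\bar u_m(t)=C\eps^2\exp\Big\{-\vartheta(m+1)+2\vartheta^2t+\int_0^t\chi\Big\}
\]
satisfy the opposite inequality, and they dominate $u_m$ at $t=0$ and at $m=-1$. Gronwall's lemma for $\sup_m(u_m-\bar u_m)_+$ gives $u_m\le\bar u_m$. For a given $t$, take $\vartheta=\br t^{-1/2}$. $\qquad\square$

\medskip
We return to the theorem. Since $H=P(g(X)-\mu X)$, and $g(y)-\mu y$ has Lipschitz constant at most one, $\|(1-\Pi_m)H\|\le\|(1-\Pi_m)X\|$. By (\ref{tail}) and Lemma \ref{lem:depth}, for $0<\delta<1$,
\[
\Big(\sum_{k>m}\|H_k\|^2\Big)^{1/2}\le C\|H\|^{1-\delta}e^{-\delta m/(2\Lambda)}.
\]
The Schwarz inequality on consecutive blocks of $\lceil\Lambda\rceil$ indices gives $[H]\le C_\delta\Lambda^{\beta+1/2}\|H\|^{1-\delta}$. Here $\Lambda^{\beta+1/2}$ equals $\br t^{1/2}$ for $\rho<1$ and $\br t^{3/4}$ for $\rho=1$. Fixing a small $\delta\le1/10$ and using (\ref{H}), we get
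\begin{equation}\label{H1}
\int_0^T[H(s)]\,ds\le C\eps^{3/2}.
\end{equation}
Lemma \ref{lem:lin}, with (\ref{H1}) for $s\le t/2$ and (\ref{H}) for $s\ge t/2$, now yields
\begin{equation}\label{H2}
\begin{split}
\int_0^t\|e^{(t-s)L}H(s)\|\,ds&\le C\eps^{3/2}\br t^{-\gamma},\\
\int_0^t\|Qe^{(t-s)L}H(s)\|\,ds&\le C\eps^{3/2}\br t^{-3/2}.
\end{split}
\end{equation}
For the first bound we used $\alpha-1>\gamma$. For the second we used $\alpha>3/2$ if $\rho<1$, and $\alpha-1/4>3/2$ if $\rho=1$.

By (\ref{dec}) and variation of constants,
\begin{equation}\label{duh}
D(t)=\eps\big(e^{\int_0^t\mu}-1\big)e^{tL}1+\int_0^te^{\int_s^t\mu}\,e^{(t-s)L}\big(B(s)+H(s)\big)\,ds .
\end{equation}
By (\ref{mu}), the first coefficient is $O(\eps^2)$, and $e^{\int_s^t\mu}\le2$ for small $\eps$. Put $d=\|QD\|$. Since $X=G+\eps a+QD$,
\begin{equation}\label{B}
\|B\|\le\|g(G+\eps a)\|+\tfrac14d+|\mu|\,\|V\|\le C\eps^{3/2}\br t^{-q\gamma}+\tfrac14d .
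\end{equation}
Apply $Q$ to (\ref{duh}) and use $Qe^{tL}B=a(t)B$. This gives
\begin{equation}\label{ren}
d(t)\le C\eps^{3/2}\br t^{-q\gamma}+\frac12\int_0^ta(s)\,d(t-s)\,ds .
\end{equation}
For a sufficiently large constant $t_0$ and all $t\ge0$,
\[
\int_0^ta(s)(t_0+t-s)^{-q\gamma}ds\le\tfrac32(t_0+t)^{-q\gamma}.
\]
Indeed, the range $s\le(t_0+t)/10$ contributes at most $(10/9)^{3/2}(t_0+t)^{-q\gamma}$, because $\int a=1$. The rest contributes at most $C(t_0+t)^{-3/2}t_0^{1-q\gamma}$.

Taking the maximum of $(t_0+t)^{q\gamma}d(t)$ over $[0,T]$ in (\ref{ren}), we find $d\le C\eps^{3/2}\br t^{-q\gamma}$. By (\ref{B}), $\|B\|$ obeys the same bound. Since $q\gamma>1$,
\[
\int_0^t\br{t-s}^{-\gamma}\br s^{-q\gamma}ds\le C\br t^{-\gamma}.
\]
So (\ref{duh}), (\ref{H2}) and Lemma \ref{lem:lin} give $\|D\|\le C\eps^{3/2}\br t^{-\gamma}$.

This is the announced improvement of (\ref{boot}). Since $D(0)=0$, by continuity it holds for all $t$ once $\eps$ is small. The bound (\ref{W2}) and the bounds for $\sigma(t)$ follow. Finally, $G$ is centered normal and $\|V\|/\|G\|\to0$ by (\ref{size}), which gives the normal limit as $t\to\infty$. $\qquad\square$

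\medskip
\noindent{\it Proof of Theorem \ref{thm:3}}

By convexity, $g_o'$ is nonnegative and nondecreasing in $|y|$, while $g_e\ge0$ and $g_e'$ is odd and nondecreasing. Put
\[
\eta(t)=SX(t),\qquad\xi(t)=\|X(t)\|,\qquad m(t)=E\{X(t)\},\qquad\nu(t)=E\{g'(X(t))\}.
\]
The process $\eta$ is centered Gaussian with covariance $E\{X(t)X(s)\}$. Both $X$ and $\eta$ are $C^1$ in $L^2$, so we may take versions with continuous paths. Since $\|X'\|\le5\|X\|$, we have $\xi>0$ and
\begin{equation}\label{slow}
\xi(s)\le e^{5|t-s|}\xi(t),\qquad\|X(s)-X(t)\|\le(e^{5|t-s|}-1)\,\xi(t).
\end{equation}
The kernel $R$ in the next lemma is the usual response function of dynamical mean field theory.

\begin{lemma}\label{lem:R}
There is a nonrandom, locally bounded kernel $R(t,s)$, $0\le s\le t$, such that
\begin{equation}\label{R}
S^*X(t)=\int_0^tR(t,s)X(s)\,ds,\qquad R(t,s)\ge a(t-s)\,e^{\int_s^t\nu}.
\end{equation}
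Moreover, $m(t)\ge0$ and $E\{X(t)X(s)\}\ge0$ for all $t,s$.
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem:R}}

Let $X^j$ be the Euler scheme for (\ref{lim}) with step $h<1/3$, and let $\eta^j=SX^j$. By induction and (\ref{stein}),
\[
X^j=f_j(\eta^0,\dots,\eta^{j-1}),\qquad S^*X^j=h\sum_{i<j}R_{ji}X^i .
\]
Here $R_{ji}=E\{r_{ji}\}$, $r_{ji}=h^{-1}\partial_if_j$, $f_0=\eps$, and
\[
f_{j+1}(y)=\psi(f_j(y))+hy_j+\rho h^2\sum_{i<j}R_{ji}f_i(y),\qquad\psi(v)=(1-h\kappa)v+hg(v).
\]
Differentiation gives $r_{i+1,i}=1$ and
\begin{equation}\label{rd}
r_{j+1,i}=\psi'(f_j)\,r_{ji}+\rho h^2\sum_{i<l<j}R_{jl}\,r_{li}\qquad(j>i).
\end{equation}
Since $0<\psi'\le1$, all $r_{ji}$ are nonnegative. So $f_j$ is nondecreasing in each argument.

The function $\psi$ is increasing and $\psi(v)+\psi(-v)=2hg_e(v)\ge0$. By induction, $f_j(y)+f_j(-y)\ge0$, and hence $E\{X^j\}\ge0$. Pitt's theorem \cite{Pitt} says that coordinatewise nondecreasing functions of a Gaussian vector with nonnegative covariances have nonnegative covariance. Since $E\{\eta^i\eta^l\}=E\{X^iX^l\}$, another induction gives $E\{X^iX^j\}\ge0$. Letting $h\to0$ proves the last assertion of the lemma.

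By (\ref{rd}), $r_{ji}\le M_{j-i-1}$, where $M_0=1$ and $M_{k+1}=M_k+h^2\sum_{l+l'=k-1}M_lM_{l'}$. This recursion counts nonnegative paths of length $k$ from $0$ to $0$, with weight $1$ for a step $0$ and weight $h$ for a step $\pm1$. Hence $M_k\le(1+2h)^k$, and the $r_{ji}$ are bounded on bounded time intervals, uniformly in $h$.

Let $r^h,R^h,X^h$ be the piecewise constant interpolations. By (\ref{rd}), they satisfy the integral form of
\begin{equation}\label{rc}
\partial_tr(t,s)=\big(g'(X(t))-\kappa\big)r(t,s)+\rho\int_s^tR(t,v)r(v,s)\,dv,\qquad r(s,s)=1,
\end{equation}
up to an error $O(h)$. Since $g'$ is bounded and continuous,
\[
\int_0^tE|g'(X^h(v))-g'(X(v))|\,dv\to0.
\]
Gronwall's lemma for $\sup_{s\le v\le t}E|r^h(v,s)-r^{h'}(v,s)|$ shows that $R^h$ converges locally uniformly to a kernel $R$. In the same way, $r^h$ converges in $L^1$ to the pathwise solution $r$ of the linear equation (\ref{rc}). Thus $R=E\{r\}$, and the identity in (\ref{R}) holds.

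The function $r$ is locally bounded by a nonrandom constant, and $r(t,s)\ge e^{-3(t-s)}$. Put $\ell(t,s)=\exp E\{\log r(t,s)\}$. Jensen's inequality gives
\[
R\ge\ell,\qquad E\Big\{\frac{r(v,s)}{r(t,s)}\Big\}\ge\frac{\ell(v,s)}{\ell(t,s)} .
\]
Dividing (\ref{rc}) by $r(t,s)$ and averaging, we obtain
\[
\partial_t\ell(t,s)\ge(\nu(t)-\kappa)\ell(t,s)+\rho\int_s^t\ell(t,v)\ell(v,s)\,dv,\qquad\ell(s,s)=1 .
\]
By (\ref{conv}), $a(t-s)e^{\int_s^t\nu}$ satisfies this with equality. Gronwall's lemma for the positive part of $a(t-s)e^{\int_s^t\nu}-\ell(t,s)$ gives the inequality in (\ref{R}). $\qquad\square$

\medskip
We draw three consequences from the lemma. The first is a lower bound for $\xi$. The variables $S^k1$ are orthonormal, and the coefficients $c_k(t)=(X(t),S^k1)$ satisfy
\[
c_0=m\ge0,\qquad c_{k+1}(t)=\int_0^tR(t,s)c_k(s)\,ds.
\]
By (\ref{R}) and (\ref{conv}), $c_{k+1}(t)\ge\int_0^te^{\int_s^t\nu}K_{t-s}(k,0)m(s)\,ds$. Bessel's inequality gives
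\begin{equation}\label{low}
\xi(t)\ge\Big|\int_0^te^{\int_s^t\nu}\,m(s)\,\pi_{t-s}\,ds\Big|_2 .
\end{equation}
We have $\int_0^1m>0$, and $\pi_{t-s}\ge e^{-2}\pi_{t-1}$ coordinatewise for $0\le s\le1\le t$. So Lemma \ref{lem:lin} gives
\begin{equation}\label{low2}
\xi(t)\ge\underline\xi(t):=c\,t^{-\gamma}e^{\int_0^t\nu}\qquad(t\ge1).
\end{equation}

The second consequence is the density bound. By (\ref{R}), $X=\Phi(\eta)$ pathwise, where $\Phi(y)$ is the solution of
\[
u'=-\kappa u+g(u)+\rho\int_0^tR(t,s)u(s)\,ds+y(t),\qquad u(0)=\eps .
\]
We use the following comparison. Suppose that
\[
u'=(b(t)-\kappa)u+\rho\int_0^tR(t,s)u(s)\,ds+f(t),
\]
with $u(0)\ge0$, $|b|\le1/4$ and $f\ge0$. Since $R\ge0$, variation of constants and iteration give $u\ge0$, and therefore
\begin{equation}\label{comp}
u(t)\ge\int_0^te^{-3(t-s)}f(s)\,ds .
\end{equation}

Fix $t\ge1$ and put $Z=\eta(t)/\xi(t)$. Then $\eta=Zf+\tilde\eta$, where $\tilde\eta$ is independent of $Z$ and $f(s)=E\{X(s)X(t)\}/\xi(t)\ge0$. By (\ref{slow}), $f(s)\ge\xi(t)/2$ for $|t-s|\le1/20$. Applying (\ref{comp}) to the difference of two solutions gives
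\[
\Phi(z'f+\tilde\eta)(t)-\Phi(zf+\tilde\eta)(t)\ge c\,\xi(t)(z'-z)\qquad(z'>z),
\]
with an absolute constant $c$. Hence for every interval $I$
\begin{equation}\label{dens}
\Prob\{X(t)\in I\}\le C|I|/\xi(t)\qquad(t\ge1).
\end{equation}
This proves the density bound of the theorem, since $\sigma\le\xi^2$. Taking $I$ centered at $m(t)$ also shows that $\sigma(t)\ge c\,\xi(t)^2$ for $t\ge1$. It is therefore enough to estimate $\xi$ from below.

The third consequence concerns the even part. The process $\check X=\Phi(-\eta)$ has the law of $X$. Put $U=X+\check X$. Then $g(X)+g(\check X)=2g_e(X)+bU$ with $|b|\le1/4$, so (\ref{comp}) gives
\begin{equation}\label{U}
U(t)\ge2\int_0^te^{-3(t-s)}g_e(X(s))\,ds\ge0 .
\end{equation}
As $g_e'$ is odd and $\check X=U-X$,
\begin{equation}\label{nu}
\nu=E\{g_o'(X)\}+\tfrac12E\{g_e'(X)-g_e'(X-U)\}.
\end{equation}
Both integrands are nonnegative, so $\nu\ge0$.

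\begin{lemma}\label{lem:ode}
Suppose that $\nu(t)\ge\phi(\xi(t))$ for $t\ge2$, where $\phi\ge0$ is continuous and nondecreasing and $\int_0^1\phi(y)y^{-p_c}dy=\infty$. Then $\xi(t)\ge ce^{ct}$ for $t\ge1$.
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem:ode}}

By (\ref{low2}), the function $u=\underline\xi^{-1/\gamma}$ has the form $u(t)=tz(t)$, where $z>0$ and $-\gamma z'=\nu z\ge0$. Thus $u'\le z$, and for $t\ge2$
\[
-\gamma z'\ge\phi(u^{-\gamma})\,z\ge\phi(u^{-\gamma})\,u' .
\]
Integration gives $\int_{u(2)}^{u(t)}\phi(v^{-\gamma})\,dv\le\gamma z(2)$. Since $p_c=1+1/\gamma$, the hypothesis means that $\int_1^\infty\phi(v^{-\gamma})\,dv=\infty$. So $u$ is bounded, that is, $\underline\xi\ge c$.

The hypothesis and monotonicity also imply $\phi>0$ on $(0,\infty)$. Hence $\nu(t)\ge\phi(c)>0$ for $t\ge2$, and (\ref{low2}) finishes the proof. $\qquad\square$

\medskip
{\it Case (i).} By (\ref{dens}), $|X(t)|\ge c\,\xi(t)$ with probability at least $1/2$. So (\ref{nu}) gives $\nu\ge\frac12g_o'(c\,\xi)$, and Lemma \ref{lem:ode} applies.

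\medskip
{\it Case (ii).} Since $m=E\{U\}/2$, it follows from (\ref{U}), (\ref{dens}) and (\ref{slow}) that
\begin{equation}\label{m}
m(t)\ge c\min\{1,\xi(t)^4\}\qquad(t\ge2).
\end{equation}
Put $I(\tau)=\int_0^\tau m$, and let $2\le\tau\le t\le\tau^2$. By Lemma \ref{lem:lin}, each $\pi_{t-s}$ with $s\le\tau$ gives mass at least $c$ to the same set $\{j:|j-(1-\rho)t|\le C\tau\}$. Since $\nu\ge0$, (\ref{low}) and the Schwarz inequality give
\begin{equation}\label{xi2}
\xi(t)\ge c\,\tau^{-1/2}I(\tau).
\end{equation}
Let $\tau_j=2^{2^j}$ and $I_j=I(\tau_j)>0$. Integrating (\ref{m}) over $[\tau_j,\tau_{j+1}]$ and using (\ref{xi2}), we obtain
\[
I_{j+1}\ge I_j+c_1\min\{\tau_{j+1},I_j^4\}
\]
with some $c_1>0$. Hence $I_j\to\infty$, and $I_{j+1}\ge\min\{c_1\tau_{j+1},I_j^3\}$ for large $j$.

If $I_j<c_1\tau_j$ held for all large $j$, we would get $\log I_j\ge c3^j$. This is impossible, because $\log\tau_j=2^j\log2$. So $I_j\ge c_1\tau_j$ for arbitrarily large $j$. For such $j$ we have $I_j^3\ge c_1\tau_{j+1}$, so the inequality persists at all later indices. Now (\ref{xi2}) gives $\xi(t)\ge c\tau_j^{1/2}\ge ct^{1/4}$ on $[\tau_j,\tau_{j+1}]$ for all large $j$. Since $\xi$ is continuous and positive, (ii) follows.

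\medskip
{\it Case (iii).} Suppose that $\xi$ is bounded; the constants below may depend on the bound. On each bounded set, $g_e''(y)\ge c|y|^{-1/3}$ for $y\ne0$, and $g_e(y)\ge c|y|^{5/3}$.

Let $t\ge2$. By (\ref{dens}) and (\ref{slow}), the set of $s\in[t-1,t]$ with $|X(s)|\le\delta\xi(t)$ has expected length at most $C\delta$. Fix $\delta$ so small that this length is at most $1/2$ with probability at least $3/4$. By (\ref{U}) and Chebyshev's inequality, with probability at least $1/2$ we have both
\[
U(t)\ge c\,\xi(t)^{5/3}\qquad\hbox{and}\qquad|X(t)|\le2\xi(t).
\]
On this event the interval $[X-c\xi^{5/3},X]$ lies in $[-C\xi,C\xi]$, and so
\[
g_e'(X)-g_e'(X-U)\ge c\,\xi^{-1/3}\xi^{5/3}.
\]
Thus $\nu\ge c\,\xi^{4/3}$ by (\ref{nu}). Since $p_c=7/3$, Lemma \ref{lem:ode} shows that $\xi$ grows exponentially. This contradiction proves (iii) and completes the proof of Theorem \ref{thm:3}. $\qquad\square$

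\end{document}
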